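\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\tx}{\widetilde{\bm{x}}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\of}{\overline{f}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ucb}{\mathrm{ucb}}
\newcommand{\lcb}{\mathrm{lcb}}

\title{Short Proof of Near-Optimality for Non-Stationary Kernelized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

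\begin{document}
\maketitle

\begin{abstract}
This paper revisits kernelized bandits whose reward function drifts within a total variation budget.
For squared exponential and Mat\'ern kernels, Iwazaki and Takeno gave a regret lower bound and showed that restarting phased elimination with random permutation (R-PERP) attains it up to logarithmic factors.
We give short proofs of both results at full strength, with the algorithm and its restart interval unchanged.
The lower bound is proved from scratch, for both kernels together, by applying Bessel's inequality to shifted sinc functions.
The upper bound rests on the Azuma--Hoeffding inequality and one telescoping sum.
The argument also repairs a step in the original proof of the confidence bound and removes a $\log\log$ factor from the cost of drift.
\end{abstract}

\section{Introduction}

In the kernelized bandit (KB) problem \citep{srinivas}, a learner maximizes an unknown element of a reproducing kernel Hilbert space (RKHS) through noisy evaluations.
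In its non-stationary version, the function may move by a total of $V_T$ in the supremum norm over $T$ steps.
\citet{it}, abbreviated IT below, determined the optimal regret up to logarithmic factors.
It is $T^{\frac23}V_T^{\frac13}$ for the squared exponential (SE) kernel and $T^{\frac{2\nu+d}{3\nu+d}}V_T^{\frac{\nu}{3\nu+d}}$ for the Mat\'ern kernel.
Their result has two halves: a lower bound for all algorithms (IT, Theorem~1) and a high-probability upper bound for their algorithm R-PERP (IT, Theorem~5).\footnote{All numbering and comments refer to the arXiv version of October 2024.}

Both proofs rely on substantial outside work.
The lower bound requires reopening and modifying the stationary proof of \citet{scarlett}.
The upper bound passes through nine lemmas, one of which is an imported concentration theorem for convex functions of a random permutation.

We prove both halves directly; Table~\ref{tab} compares the ingredients.
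\begin{itemize}
\item We obtain the lower bound without using any stationary lower bound.
The squares of our hard functions sum to at most one at every point, and this single inequality limits both the reward and the information that a query can yield.
\item We obtain the confidence bound of R-PERP by revealing the permutation in decreasing order of the absolute regression weights.
This makes its constant explicit and closes a gap in the original argument (Remark~\ref{rem:gap}).
\item We replace the five drift lemmas of IT by one telescoping sum.
For restart interval $H$, the cost of drift falls from $(7+\log_2\log_2H)HV_T$ to $2HV_T$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Ingredients of the original proof and of ours.}
\label{tab}
\begin{tabular}{l|l|l}
Step & IT & This paper\\ \hline
Lower bound & Modified proof of \citet{scarlett} & Bessel and Pinsker inequalities\\
Permutation & Theorem~3.1 of \citet{adamczak} & Azuma--Hoeffding inequality\\
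Drift & Lemmas 9--13 & One telescoping sum
\end{tabular}
\end{table}

\paragraph{Limitations}
As in IT, the restart interval depends on $V_T$, and the known growth rates of the maximum information gain are quoted.
We use these rates only in the last step, to turn a bound valid for every kernel into explicit exponents.
We do not revisit the supplementary result of IT on the algorithm of \citet{hong}.

\subsection{Related Works}

Stationary lower bounds for KB are due to \citet{scarlett}.
They use band-limited functions, partition the domain into cells, and compare with the zero function in the manner of \citet{auer}.
\citet{cai21} give an alternative proof.
Dividing time into independent blocks goes back to \citet{besbes} and \citet{cheung}; \citet{cai25} used it to obtain the Mat\'ern lower bound concurrently with IT.
The argument closest to ours is the stationary one of \citet{ma}.
It already avoids cells by bounding the second moment of a random hard function, and our change-of-measure step has the same form as theirs.
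Our simplification lies in the choice of functions and in the direct treatment of the non-stationary problem.

As for the upper bound, R-PERP and the idea of estimating the average reward function of a batch belong to IT, and we know of no other analysis of this algorithm.
Algorithms for adversarial KB \citep{iwazaki26,zhang} can also be restarted, but this gives no guarantee for R-PERP.
The batch schedule and its analysis come from \citet{li}, the determinant argument from \citet{srinivas}, and the variance identity~\eqref{eq:identity} from \citet{vakiliA}.
We include the few lines that prove each of them.
The martingale method for permutations is due to \citet{maurey}.
We claim no novelty for the tail bound that it gives in Lemma~\ref{lem:perm}: a bound of that form also follows from the permanent inequality of \citet{carlen}; see also \citet{arenas}.

\section{Preliminaries}

\paragraph{Problem Setting}
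Functions $f_1,\dots,f_T$ on a compact set $\mX\subset\R^d$ are fixed in advance.
At step $t\in[T]=\{1,\dots,T\}$, the learner picks $\bx_t\in\mX$ and sees $y_t=f_t(\bx_t)+\epsilon_t$.
The regret is $R_T=\sum_{t}[f_t(\bx_t^*)-f_t(\bx_t)]$, where $\bx_t^*$ maximizes $f_t$.

\begin{assumption}[Noise]\label{a:noise}
The $\epsilon_t$ are independent of each other and of the learner's internal randomness, and $\Ep[e^{\eta\epsilon_t}]\le e^{\eta^2\rho^2/2}$ for all $\eta\in\R$.
\end{assumption}
\begin{assumption}[Reward functions]\label{a:func}
The kernel satisfies $k(\bx,\bx)\le1$, and each $f_t$ has RKHS norm $\|f_t\|_k\le B$. In particular, $\|f_t\|_\infty\le B$.
\end{assumption}
\begin{assumption}[Non-stationarity]\label{a:var}
$\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le V_T$.
\end{assumption}

The SE and Mat\'ern kernels have the form $k(\bx,\bx')=\int e^{2\pi\mathrm{i}\bom^\top(\bx-\bx')}p(\bom)\,d\bom$, where the probability density $p$ is, respectively,
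\begin{equation}\label{eq:density}
p(\bom)\propto e^{-2\pi^2\ell^2\|\bom\|_2^2}
\qquad\text{and}\qquad
p(\bom)\propto\left(2\nu/\ell^2+4\pi^2\|\bom\|_2^2\right)^{-\nu-d/2}
\end{equation}
\citep[Section~4.2]{rw}. Here $\ell>0$ is the length-scale and $\nu>0$ the smoothness.

\paragraph{Gaussian Process Model}
Fix $\lambda>0$.
For a list of $n$ inputs with Gram matrix $\bm K$, kernel vector $\bm k(\bx)$ and outputs $\bm y$, the posterior mean and variance are
\[
\mu(\bx)=\bw^\top\bm y,\qquad
\sigma^2(\bx)=k(\bx,\bx)-\bw^\top\bm k(\bx),\qquad
\text{where }\bw=(\bm K+\lambda\bm I)^{-1}\bm k(\bx).
\]
Neither depends on the order of the data, and adding inputs cannot increase $\sigma^2$.
The maximum information gain $\gamma_n$ is the supremum of $\frac12\ln\det(\bm I+\bm K/\lambda)$ over all such lists.
It is nondecreasing in $n$, and
\begin{equation}\label{eq:mig}
\gamma_n=\tO(n^{1-2\alpha}),\qquad\text{where }
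\alpha=\tfrac12\ \text{(SE)},\quad
\alpha=\tfrac{\nu}{2\nu+d}\ \text{(Mat\'ern, $\nu>\tfrac12$)}
\end{equation}
\citep{srinivas,vakiliB}.
For proofs of the Mat\'ern rate that need no assumption on eigenfunctions, see \citet{iwazaki25} or \citet[Corollary~7]{janz}.
The notation $\tO$ hides logarithmic factors and constants depending on $d,\ell,\nu,B,\rho,\lambda$ and the diameter of $\mX$.

\paragraph{Standard Tools}
We use the following textbook facts.
\begin{itemize}
\item[(F1)] If $g(\bx)=\int G(\bom)e^{2\pi\mathrm{i}\bom^\top\bx}d\bom$ is real-valued, its restriction to $\mX$ satisfies $\|g\|_k^2\le\int|G|^2/p$.
This is Theorem~10.12 of \citet{wendland}, combined with the fact that restriction does not increase the norm.
\item[(F2)] (Pinsker) If $|h|\le1$, then $\Ep_P[h]\le\Ep_Q[h]+\sqrt{2\KL(Q\|P)}$.
\item[(F3)] (Azuma--Hoeffding; see \citealp{mcdiarmid}) Suppose that, given the past, the $m$-th increment of a martingale $M_0,\dots,M_N$ lies in an interval of deterministic length $c_m$.
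Then $|M_N-M_0|\le(\frac\Lambda2\sum_mc_m^2)^{1/2}$ with probability at least $1-2e^{-\Lambda}$, for any $\Lambda>0$.
\end{itemize}

\section{Lower Bound from Sinc Functions}\label{sec:lb}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $\mX=[0,1]^d$, $B,\rho>0$ and $0<V_T\le T$, and let the noise be i.i.d.\ $\mathcal N(0,\rho^2)$.
For every algorithm, some sequence $(f_t)$ obeying Assumptions~\ref{a:func} and~\ref{a:var} forces
\begin{itemize}
\item $\Ep[R_T]\ge c\,T^{\frac23}V_T^{\frac13}\ln^{\frac d6}(T/V_T)$ for the SE kernel;
\item $\Ep[R_T]\ge c\,T^{\frac{2\nu+d}{3\nu+d}}V_T^{\frac{\nu}{3\nu+d}}$ for the Mat\'ern kernel with any $\nu>0$.
\end{itemize}
The constant $c>0$ depends only on $d,\ell,\nu,B$ and $\rho$.
\end{theorem}

Appendix~\ref{app:lb} contains the proof.

\paragraph{Proof Sketch}
On each block of time, we center a sinc function of height $\varepsilon$ at a random point of a grid with $n^d$ points.
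Locating it takes order $n^d/\varepsilon^2$ steps, so we move it that often.
The norm constraint and the variation budget each cap $\varepsilon$.
This gives the next lemma, after which it only remains to choose $n$.

\begin{lemma}\label{lem:lb}
In the setting of Theorem~\ref{thm:lb}, take any integer $n\ge4$ and put
\begin{equation}\label{eq:eps}
D_n=\Bigl(n^d\min_{\|\bom\|_\infty\le n/2}p(\bom)\Bigr)^{-1/2},\qquad
\varepsilon=\min\left\{\frac{B}{D_n},\ \Bigl(\frac{\rho^2n^dV_T}{32\,T}\Bigr)^{1/3}\right\}.
\end{equation}
For every algorithm, some sequence obeying Assumptions~\ref{a:func} and~\ref{a:var} forces $\Ep[R_T]\ge T\varepsilon/4$.
\end{lemma}

\paragraph{Comparison with the Existing Lower Bounds}
Theorem~\ref{thm:lb} contains Theorem~1 of IT.
For the SE kernel, IT assume $V_T\le\overline CT^{\overline c}$ with $\overline c<1$ and take $T$ large.
Then $\ln(T/V_T)\ge\frac{1-\overline c}{2}\ln T$, which gives their factor $\ln^{d/6}T$.
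For the Mat\'ern kernel, they allow $V_T$ up to a constant multiple of $T$, which is covered by using the budget $\min\{V_T,T\}$.
Their lower restrictions on $V_T$ are not needed.

The stationary construction of \citet{ma} applies to general kernels and gives a better logarithmic factor for the SE kernel.
To reach explicit rates, however, it needs a regularized optimal design, a finite approximation of $\mX$ and sharp lower bounds on $\gamma_T$.
The sinc functions need none of these.

\section{Upper Bound for Phased Elimination with Random Permutation}\label{sec:ub}

As in IT, the set $\mX$ is finite in this section; Remark~\ref{rem:cont} treats continuous domains.

\paragraph{Algorithm Construction}
R-PERP cuts $[T]$ into $\lceil T/H\rceil$ intervals of length $H$, the last possibly shorter.
On an interval of length $L$, it starts afresh from $\mX_1=\mX$ and $N_0=1$, and runs batches $j=1,2,\dots$ as follows.
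\begin{enumerate}
\item Let $N_j$ be the smaller of $\lceil\sqrt{LN_{j-1}}\rceil$ and the number of steps left in the interval.
\item For $m=1,\dots,N_j$, let $\tx_m\in\mX_j$ maximize the posterior variance given $\tx_1,\dots,\tx_{m-1}$.
\item Query $\tx_1,\dots,\tx_{N_j}$ in a uniformly random order. If this exhausts the interval, the batch is called \emph{final} and the next interval begins.
\item Otherwise, compute $\mu_j$ and $\sigma_j$ from this batch alone. With $\ucb_j=\mu_j+\beta_T^{1/2}\sigma_j$ and $\lcb_j=\mu_j-\beta_T^{1/2}\sigma_j$, set
$\mX_{j+1}=\{\bx\in\mX_j:\ucb_j(\bx)\ge\max_{\mX_j}\lcb_j\}$.
\end{enumerate}
For $H\ge2$ and $\delta\in(0,1)$, the confidence width is
\begin{equation}\label{eq:beta}
\beta_T^{1/2}=B+CB\sqrt{\frac\Lambda\lambda}+\rho\sqrt{\frac{2\Lambda}\lambda},\qquad
\Lambda=\ln\frac{4|\mX|\lceil T/H\rceil q}{\delta},\qquad
q=1+\log_2\log_2H.
\end{equation}
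This is the width of IT, who leave the absolute constant $C$ unspecified.
We may take any fixed $C\ge\sqrt8$.
If $H=1$, every batch is final and no width is needed.

\subsection{Confidence Bounds from a Sorted Martingale}

The batch schedule is deterministic.
Within a given interval, let $\of_j$ be the average of $f_t$ over the steps of batch $j$.

\begin{theorem}[Confidence bounds; IT, Theorem~4]\label{thm:cb}
Let $H\ge2$ and let Assumptions~\ref{a:noise} and~\ref{a:func} hold.
With probability at least $1-\delta$, every non-final batch $j$ of every interval satisfies $\lcb_j\le\of_j\le\ucb_j$ on $\mX$.
\end{theorem}

Appendix~\ref{app:cb} contains the proof.

\paragraph{Proof Sketch of Theorem~\ref{thm:cb}}
Let $\psi(m)$ be the step at which $\tx_m$ is queried.
The only term absent from the stationary case is the fluctuation of $\sum_mw_mf_{\psi(m)}(\tx_m)$.
We reveal the values $\psi(m)$ in decreasing order of $|w_m|$.
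Altering $\psi(m)$ displaces only one unrevealed point, whose weight is no larger, so the $m$-th martingale increment has range at most $4B|w_m|$.
The fluctuation is therefore of order $B\|\bw\|_2$, just like additional noise.

\begin{remark}\label{rem:gap}
At this point, Lemma~8 of IT applies Theorem~3.1 of \citet{adamczak}, which concerns random rearrangements of one fixed vector.
In general, $(f_{\psi(m)}(\tx_m))_m$ is not such a rearrangement.
For example, with two steps and $f_s(\tx_m)=b\cdot\mathbf 1\{s=m\}$, it equals either $(b,b)$ or $(0,0)$.
Our Lemma~\ref{lem:perm} allows the entries to depend on both $m$ and $\psi(m)$, so the statement of IT stands.
\end{remark}

\subsection{Regret Analysis}

\begin{theorem}[Regret upper bound]\label{thm:ub}
Let Assumptions~\ref{a:noise}--\ref{a:var} hold.
For any kernel and any $H\ge2$, R-PERP with width~\eqref{eq:beta} satisfies, with probability at least $1-\delta$,
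\begin{equation}\label{eq:main}
R_T\le2HV_T+\left\lceil\frac TH\right\rceil\sqrt H\left(4B+8q\sqrt{C_1\beta_T\gamma_H}\right),
\qquad C_1=\frac{2}{\ln(1+1/\lambda)}.
\end{equation}
In particular, the following hold for $T\ge3$ with the same probability.
\begin{itemize}
\item For the SE kernel and $V_T\ge T^{-\frac12}$, the choice $H=\lceil(T/V_T)^{\frac23}\ln^{\frac{d+2}3}T\rceil$ gives $R_T=\tO(T^{\frac23}V_T^{\frac13})$.
\item For the Mat\'ern kernel with $\nu>\frac12$ and $V_T\ge T^{-\frac\nu{2\nu+d}}$, the choice $H=\lceil(T/V_T)^{\frac{2\nu+d}{3\nu+d}}\ln^{\frac{4\nu+d}{6\nu+2d}}T\rceil$ gives $R_T=\tO(T^{\frac{2\nu+d}{3\nu+d}}V_T^{\frac\nu{3\nu+d}})$.
\end{itemize}
\end{theorem}

These are the restart intervals and rates of Theorem~5 of IT, under slightly weaker conditions on $V_T$.
Appendix~\ref{app:ub} contains the proof.

\paragraph{Proof Sketch of Theorem~\ref{thm:ub}}
The best remaining point for $\of_i$ survives batch $i$.
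Hence the best remaining value drops by at most $\|\of_{i+1}-\of_i\|_\infty$ from one batch to the next.
At a step $t$ of batch $j+1$, drift thus costs at most the length of the closed path $f_t,\of_1,\dots,\of_j,f_t$.
This path goes back in time once and then only forward, so its length is at most twice the variation within the interval.
What is left is the regret of stationary phased elimination.

\begin{remark}\label{rem:cont}
For a general compact $\mX$, run R-PERP on a finite subset that approximates every point within $1/T$ in the distance $\|k(\bx,\cdot)-k(\bx',\cdot)\|_k$.
This adds at most $B$ to the regret.
Both kernels are H\"older continuous, so a subset of size polynomial in $T$ suffices, and the rates are unchanged.
\end{remark}

\section{Conclusion}

We gave direct proofs of the lower and upper bounds that make R-PERP near-optimal for SE and Mat\'ern kernels.
The two bounds still differ by logarithmic factors.
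It would be interesting to know whether equally short arguments can close this gap or dispense with the knowledge of $V_T$.

\begin{thebibliography}{99}
\small
\bibitem[Adamczak et~al.(2016)]{adamczak}
R.~Adamczak, D.~Chafa\"i, and P.~Wolff. Circular law for random matrices with exchangeable entries. \emph{Random Structures \& Algorithms}, 48, 2016.
\bibitem[Arenas-Velilla and Joly(2022)]{arenas}
S.~Arenas-Velilla and E.~Joly. On the links between Stein transforms and concentration inequalities for dependent random variables. arXiv:2211.13211, 2022.
\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.
\bibitem[Besbes et~al.(2014)]{besbes}
O.~Besbes, Y.~Gur, and A.~Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In \emph{NeurIPS}, 2014.
\bibitem[Cai and Scarlett(2021)]{cai21}
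X.~Cai and J.~Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. In \emph{ICML}, 2021.
\bibitem[Cai and Scarlett(2025)]{cai25}
X.~Cai and J.~Scarlett. Lower bounds for time-varying kernelized bandits. In \emph{AISTATS}, 2025.
\bibitem[Carlen et~al.(2006)]{carlen}
E.~Carlen, E.~H. Lieb, and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis}, 13, 2006.
\bibitem[Cheung et~al.(2019)]{cheung}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu. Learning to optimize under non-stationarity. In \emph{AISTATS}, 2019.
\bibitem[Hong et~al.(2023)]{hong}
K.~Hong, Y.~Li, and A.~Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. In \emph{AISTATS}, 2023.
\bibitem[Iwazaki(2025)]{iwazaki25}
S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.
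\bibitem[Iwazaki(2026)]{iwazaki26}
S.~Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
\bibitem[Iwazaki and Takeno(2024)]{it}
S.~Iwazaki and S.~Takeno. Near-optimal algorithm for non-stationary kernelized bandits. arXiv:2410.16052, 2024.
\bibitem[Janz et~al.(2026)]{janz}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem[Li and Scarlett(2022)]{li}
Z.~Li and J.~Scarlett. Gaussian process bandit optimization with few batches. In \emph{AISTATS}, 2022.
\bibitem[Ma and Scarlett(2026)]{ma}
C.~Ma and J.~Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
\bibitem[Maurey(1979)]{maurey}
B.~Maurey. Construction de suites sym\'etriques. \emph{C.~R. Acad. Sci. Paris}, 288, 1979.
\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
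\bibitem[Rasmussen and Williams(2006)]{rw}
C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem[Scarlett et~al.(2017)]{scarlett}
J.~Scarlett, I.~Bogunovic, and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In \emph{COLT}, 2017.
\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010.
\bibitem[Vakili et~al.(2021a)]{vakiliA}
S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.~Shiu. Optimal order simple regret for Gaussian process bandits. In \emph{NeurIPS}, 2021a.
\bibitem[Vakili et~al.(2021b)]{vakiliB}
S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. In \emph{AISTATS}, 2021b.
\bibitem[Wendland(2004)]{wendland}
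H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\bibitem[Zhang et~al.(2026)]{zhang}
Y.-J. Zhang, H.~Qiu, J.~Scarlett, and K.~Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.
\end{thebibliography}

\appendix

\section{Proof of Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:lb}}
\begin{proof}
Put $r=T/V_T\ge1$. By Lemma~\ref{lem:lb}, it suffices to bound from below both entries of the minimum in~\eqref{eq:eps}.
Here $A>0$ denotes a constant depending only on $d,\ell,\nu$.

\emph{SE kernel.}
By~\eqref{eq:density}, $D_n\le e^{An^2}$. Take $n=\max\{4,\lfloor\sqrt{(\ln r)/(4A)}\rfloor\}$.
The second entry is at least a constant times $r^{-1/3}\ln^{d/6}r$.
So is the first, since it is at least $Be^{-16A}r^{-1/4}$.

\emph{Mat\'ern kernel.}
By~\eqref{eq:density}, $D_n\le An^\nu$. Take $n=\lceil4r^{1/(3\nu+d)}\rceil$.
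Both entries are at least a constant times $r^{-\nu/(3\nu+d)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lb}}
\begin{proof}
For each of the $M=n^d\ge4$ labels $\bz\in[n]^d$, define
\[
\phi_{\bz}(\bx)=\int_{[-1/2,1/2]^d}e^{2\pi\mathrm{i}\bu^\top(n\bx-\bz)}d\bu
=\prod_{i=1}^d\frac{\sin\pi(nx_i-z_i)}{\pi(nx_i-z_i)}.
\]
For fixed $\bx$, these numbers are Fourier coefficients of $\bu\mapsto e^{2\pi\mathrm{i}n\bu^\top\bx}$, which has modulus one.
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{\bz}\phi_{\bz}(\bx)^2\le1\qquad\text{for every }\bx.
\end{equation}
In particular, $|\phi_{\bz}|\le1=\phi_{\bz}(\bz/n)$.
After the substitution $\bom=n\bu$, (F1) applies with $|G|=n^{-d}$ on $[-n/2,n/2]^d$ and $G=0$ elsewhere.
It gives $\|\phi_{\bz}\|_k\le D_n$.

Cut $[T]$ into blocks of length $L=\lceil\rho^2M/(16\varepsilon^2)\rceil$, the last possibly shorter.
For each block, draw an independent uniform label $\bz$ and use the reward function $\varepsilon\phi_{\bz}$.
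By~\eqref{eq:eps}, all norms are at most $B$, and the total variation is at most $2\varepsilon T/L\le32T\varepsilon^3/(\rho^2M)\le V_T$.

Fix a step $t$.
Let $P_{\bz}$ be the law of $(\bx_1,y_1,\dots,y_{t-1},\bx_t)$ given that the block containing $t$ has label $\bz$.
Let $P_0$ be the law when the reward function on that block is replaced by zero.
These laws agree before the block starts, so the chain rule gives
\[
2\KL(P_0\|P_{\bz})=\frac{\varepsilon^2}{\rho^2}\sum_s\Ep_0[\phi_{\bz}(\bx_s)^2],
\]
where $s$ runs over the at most $L-1$ steps of the block that precede $t$.
By (F2), the Cauchy--Schwarz inequality and~\eqref{eq:bessel},
\[
\frac1M\sum_{\bz}\Ep_{\bz}[\phi_{\bz}(\bx_t)]
\le\Ep_0\Bigl[\frac1M\sum_{\bz}\phi_{\bz}(\bx_t)\Bigr]+\sqrt{\frac1M\sum_{\bz}2\KL(P_0\|P_{\bz})}
\le\frac1{\sqrt M}+\frac\varepsilon\rho\sqrt{\frac{L-1}M}\le\frac12+\frac14.
\]
The best reward is $\varepsilon$, so every step has expected regret at least $\varepsilon/4$.
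Hence some fixed sequence of labels has $\Ep[R_T]\ge T\varepsilon/4$.
\end{proof}

\section{Proof of Section~\ref{sec:ub}}

\subsection{Proof of Theorem~\ref{thm:cb}}\label{app:cb}

\begin{lemma}\label{lem:perm}
Let $\psi$ be a uniformly random bijection from $[N]$ to a set of size $N$, and let $Z=\sum_ma_{m,\psi(m)}$, where $|a_{m,s}|\le b_m$ for all $m,s$.
For any $\Lambda>0$, we have $|Z-\Ep Z|\le(8\Lambda\sum_mb_m^2)^{1/2}$ with probability at least $1-2e^{-\Lambda}$.
\end{lemma}
\begin{proof}
Relabel so that $b_1\ge\dots\ge b_N$, and consider the martingale $\Ep[Z\mid\psi(1),\dots,\psi(m)]$.
Fix $\psi(1),\dots,\psi(m-1)$ and two unused values $s\ne s'$.
Swapping $s$ and $s'$ maps the completions with $\psi(m)=s$ bijectively to those with $\psi(m)=s'$.
The swap affects only term $m$ and one term $m'>m$, so it changes $Z$ by at most $2b_m+2b_{m'}\le4b_m$.
Thus (F3) applies with $c_m=4b_m$.
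\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cb}]
Fix a non-final batch $j$ and a point $\bx$, and condition on everything before the batch.
This fixes the list $\tx_1,\dots,\tx_{N_j}$ and its weight vector $\bw$ at $\bx$.
Expanding the square gives
\begin{equation}\label{eq:identity}
\Bigl\|k(\bx,\cdot)-\sum_mw_mk(\tx_m,\cdot)\Bigr\|_k^2+\lambda\|\bw\|_2^2
=k(\bx,\bx)-2\bw^\top\bm k(\bx)+\bw^\top(\bm K+\lambda\bm I)\bw=\sigma_j^2(\bx).
\end{equation}
Let $\psi(m)$ be the step at which $\tx_m$ is queried, and put $Z=\sum_mw_mf_{\psi(m)}(\tx_m)$.
Each $\psi(m)$ is uniform on the batch, so $\Ep Z=\sum_mw_m\of_j(\tx_m)$ and
\[
\mu_j(\bx)-\of_j(\bx)=\Bigl[\sum_mw_m\of_j(\tx_m)-\of_j(\bx)\Bigr]+[Z-\Ep Z]+\sum_mw_m\epsilon_{\psi(m)}.
\]
We bound the three terms in absolute value.
\begin{itemize}
\item The first is at most $B\sigma_j(\bx)$, by the reproducing property, $\|\of_j\|_k\le B$ and~\eqref{eq:identity}.
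\item The second is at most $B\sqrt{8\Lambda}\,\|\bw\|_2$ except with probability $2e^{-\Lambda}$, by Lemma~\ref{lem:perm} with $b_m=B|w_m|$.
\item The third is $\rho\|\bw\|_2$-sub-Gaussian given $\psi$, so it is at most $\rho\sqrt{2\Lambda}\,\|\bw\|_2$ except with probability $2e^{-\Lambda}$.
\end{itemize}
By~\eqref{eq:identity}, $\|\bw\|_2\le\sigma_j(\bx)/\sqrt\lambda$, so these bounds add up to at most $\beta_T^{1/2}\sigma_j(\bx)$.

It remains to count the batches.
Suppose that an interval of length $L\le H$ has $J$ non-final batches.
By induction, their sizes satisfy $N_j\ge L^{1-2^{-j}}$.
If $J\ge2$, then $L>N_{J-1}+N_J\ge2L^{1-2^{1-J}}$, which gives $2^{J-1}<\log_2L$.
Since also $q\ge1$, we have $J\le q$ in all cases.
The total failure probability is therefore at most $4e^{-\Lambda}|\mX|\lceil T/H\rceil q=\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

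\begin{proof}
Work on the event of Theorem~\ref{thm:cb}.
Fix an interval, let $V$ be the variation of $(f_t)$ within it, and write $\os_j=\max_{\mX_j}\sigma_j$.

\paragraph{Regret of one step}
Let $t$ belong to batch $j+1$, where $j\ge1$.
Put $g_0=g_{j+1}=f_t$ and $\bv_0=\bx_t^*\in\mX_1$.
For $i\in[j]$, put $g_i=\of_i$ and let $\bv_i$ maximize $g_i$ over $\mX_i$.
Then $\bv_i\in\mX_{i+1}$, because $\ucb_i(\bv_i)\ge g_i(\bv_i)\ge\max_{\mX_i}\lcb_i$.
Thus $g_i(\bv_{i-1})\le g_i(\bv_i)$ for every $i\in[j]$, and so
\[
g_{i-1}(\bv_{i-1})-g_i(\bv_i)\le\|g_i-g_{i-1}\|_\infty.
\]
Moreover, $\bx_t\in\mX_{j+1}$ implies $\ucb_j(\bx_t)\ge\lcb_j(\bv_j)$.
The confidence intervals at $\bx_t$ and $\bv_j$ have length at most $2\beta_T^{1/2}\os_j$, so
\[
g_j(\bv_j)-g_{j+1}(\bx_t)\le4\beta_T^{1/2}\os_j+\|g_{j+1}-g_j\|_\infty.
\]
Adding these inequalities gives
\begin{equation}\label{eq:step}
f_t(\bx_t^*)-f_t(\bx_t)\le4\beta_T^{1/2}\os_j+\sum_{i=1}^{j+1}\|g_i-g_{i-1}\|_\infty\le4\beta_T^{1/2}\os_j+2V.
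\end{equation}
For the last inequality, draw $\tau_i$ uniformly from the steps of batch $i\in[j]$, and set $\tau_0=\tau_{j+1}=t$.
Then $g_i=\Ep f_{\tau_i}$, so by Jensen's inequality the sum is at most $\Ep\sum_{i=1}^{j+1}\|f_{\tau_i}-f_{\tau_{i-1}}\|_\infty$.
The term $i=1$ is at most $V$, and the others total at most $V$ because $\tau_1<\dots<\tau_{j+1}$.

\paragraph{Summing over batches}
Let $u_m$ be the posterior variance at $\tx_m$ when it was selected in batch $j$.
The selection is greedy and variances only decrease, so $\os_j^2\le u_m\le1$.
Taking successive Schur complements shows that $\prod_m(1+u_m/\lambda)=\det(\bm I+\bm K/\lambda)$.
By concavity of the logarithm,
\[
N_j\os_j^2\ln(1+1/\lambda)\le\sum_m\ln(1+u_m/\lambda)\le2\gamma_H.
\]
Since $N_{j+1}\le2\sqrt{HN_j}$, we obtain $N_{j+1}\os_j\le2\sqrt{C_1H\gamma_H}$.
The first batch has regret at most $2BN_1\le4B\sqrt H$, and at most $q$ batches follow it.
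By~\eqref{eq:step}, the regret of the interval is at most
\[
2HV+4B\sqrt H+8q\sqrt{C_1\beta_TH\gamma_H}.
\]
The variations $V$ of the intervals sum to at most $V_T$, which proves~\eqref{eq:main}.

\paragraph{SE and Mat\'ern kernels}
Take $\alpha$ from~\eqref{eq:mig}, and put $\theta=\alpha/(1+\alpha)$ and $h=(T/V_T)^{1-\theta}$.
In both cases, the hypothesis is $V_T\ge T^{-\alpha}$, the restart interval is $H=\lceil h\ln^\kappa T\rceil$ for a constant $\kappa>0$, and the claimed rate is $T^{1-\theta}V_T^\theta$.
If $V_T>T$, the trivial bound $R_T\le2BT$ suffices.
Otherwise $1\le h\le T$ and $h<H\le2h\ln^\kappa T$, so $H\ge2$ and $\lceil T/H\rceil\le2T/h$.
Both $q$ and $\beta_T$ are $\tO(1)$.
Hence \eqref{eq:mig} and~\eqref{eq:main} give
\[
R_T=\tO\left(hV_T+Th^{-\alpha}\right)=\tO\left(T^{1-\theta}V_T^\theta\right).\qedhere
\]
\end{proof}

\end{document}
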